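# SEQUENTIAL RESPONSE OPTIMISATION WITH A SINGULAR DESIGN PENALTY: LOCATING A MAXIMUM IDENTIFIES ITS CURVATURE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A response $f(\theta,x)=r^\top(x)\theta$ is to be maximised in $x\in\mathbb R^q$ while $\theta$ is estimated from observations with normal errors. Designs that are optimum for locating the maximum are often singular. We prove that nevertheless, for almost every $\theta$, no sequential design can identify the location of the maximum without identifying the whole Hessian matrix there. More generally, a design that identifies a root of a system of equations linear in $\theta$ also identifies the Jacobian determinant at that root. We use this to solve the convergence problem left open by Pronzato and Thierry for the rule $x_{k+1}=\arg\max_x f(\hat\theta^k,x)+\alpha_kd_k(x)$ with an adaptive $L$-optimum penalty $d_k$. For quadratic response surfaces, $\alpha_k\to\infty$ gives strong consistency of all the parameters, although the penalty has rank $q$ only. For a wide range of weights, the rule is also asymptotically as good as the best design chosen with knowledge of $\theta$. The consistency results extend to probit and logit responses.

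*Key words and phrases.* Adaptive control, Bayesian imbedding, binary response, $L$-optimum design, response optimisation, sequential design, singular design.

## 1. INTRODUCTION

Let $\mathcal X\subset\mathbb R^q$ be compact, and suppose that a response $f(\theta,x)=r^\top(x)\theta$, with $\theta\in\mathbb R^p$ unknown, has to be maximised over $\mathcal X$ from observations

$$y_k=f(\theta,x_k)+\epsilon_k,\qquad k=1,2,\ldots\tag{1.1}$$

The errors are i.i.d. $\mathcal N(0,\sigma^2)$. The components of $r$ are smooth near $\mathcal X$ and linearly independent on $\mathcal X$. Given $\hat\theta^0$ and a positive definite $\Omega$, we use the regularised least squares estimator

$$\hat\theta^k=P_k\Big[\Omega^{-1}\hat\theta^0+\sum_{i\le k}r(x_i)y_i\Big],\qquad P_k=M_k^{-1},\qquad M_k=\Omega^{-1}+\sum_{i\le k}r(x_i)r^\top(x_i).$$

Write $J(x)=\partial r(x)/\partial x^\top$, and let $\nabla$ denote differentiation in $x$. A parameter value $\vartheta$ is called *regular* when $f(\vartheta,\cdot)$ has a unique maximiser $x^*(\vartheta)$, this point is interior to $\mathcal X$, the matrix $A(\vartheta)=-\nabla^2f[\vartheta,x^*(\vartheta)]$ is positive definite, and $[r\ \ J]$ has rank $q+1$ at $x^*(\vartheta)$. Regular values form an open set, on which $x^*$ is smooth. The loss caused by using $x^*(\hat\theta^k)$ in place of $x^*(\theta)$ is measured by the $L$-optimality criterion $\operatorname{trace}H(\theta)P_k$, see [18], where

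$$H(\vartheta)=J[x^*(\vartheta)]\,A^{-1}(\vartheta)\,J^\top[x^*(\vartheta)].$$

Fix a compact set $\Theta$ of regular values. Put $H_k=H(\hat\theta^k)$ when $\hat\theta^k\in\Theta$, and let $H_k$ be the identity matrix otherwise. We study the rule

$$x_{k+1}\in\arg\max_{x\in\mathcal X}\{w f(\hat\theta^k,x)+\alpha_kd_k(x)\},\qquad d_k(x)=r^\top(x)P_kH_kP_kr(x),\tag{1.2}$$

with deterministic weights $\alpha_k>0$, $w\in\{0,1\}$, and ties broken measurably. Pronzato and Thierry [17, Section 2.2] proposed it with $w=1$ and asked which weights make it converge. It can be seen as a second-order form of the knowledge-gradient rule [19]. With $w=0$, it is the fully sequential locally optimum design for $x^*(\theta)$. That design was introduced by Ford and Silvey [5] for a parabola through the origin, see also [21].

When the penalty is the variance function $r^\top(x)P_kr(x)$, convergence is proved in [14] and regret bounds are given in [8]. That penalty forces all the eigenvalues of $M_k$ to grow, as do adaptive $D$-optimum design [6] and sequential design for a regular criterion [22]. Here $H(\vartheta)$ has rank $q$, whereas a quadratic surface has $(q+1)(q+2)/2$ parameters. The optimum design may then be singular [3, 4], and may fail to identify the very matrix $A(\theta)$ that enters the criterion. Estimators can behave irregularly under asymptotically singular designs [13], and the usual remedy is to regularise the design [16].

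We show that the missing information is always acquired, by any design that finds the maximum. The closest result known to us is that of Lai and Robbins [11], who proved that the slope of a scalar regression can be consistently estimated along stochastic approximation schemes. The information on the slope is there of order $\log k$, which is just too little for the general consistency condition of Lai and Wei [12]. Our argument uses no growth rate, and applies to every design in every dimension.

We work by Bayesian imbedding [20, 10, 7]; see [15] for its use in design and self-tuning optimisation. Thus $\theta$ is drawn from $\mathcal N(\hat\theta^0,\sigma^2\Omega)$. A statement that holds almost surely (a.s.) then holds with probability one for Lebesgue-almost every fixed $\theta$, and convergence in probability carries over to every prior with a density.

Section 2 contains the identification theorem. In Section 3 we prove the convergence of (1.2), then its asymptotic optimality, and work out the case of quadratic surfaces. Bernoulli trials are treated in Section 4, and Section 5 lists what remains open. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $c,C$ are positive constants that may change from line to line.

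## 2. WHAT A SEQUENTIAL DESIGN MUST IDENTIFY

In this section the design is arbitrary. We observe $y_k=r_k^\top\theta+\epsilon_k$, where $r_k$ is any $\mathcal F_{k-1}$-measurable vector. The $\sigma$-field $\mathcal F_k$ is generated by $y_1,\ldots,y_k$ and by a randomisation independent of $\theta$ and of the errors. The directions that remain unidentified form the random subspace

$$\mathcal U=\Big\{u\in\mathbb R^p:\ \sum_k(r_k^\top u)^2<\infty\Big\}.$$

The first lemma is standard, see [20, 10].

**Lemma 2.1.** *Almost surely, $\hat\theta^k\to\hat\theta^\infty$, $P_k\downarrow P_\infty$, and $\mathcal U$ is the range of $P_\infty$. The law of $\theta$ given $\mathcal F_\infty$ is $\gamma_\infty=\mathcal N(\hat\theta^\infty,\sigma^2P_\infty)$, and its support is $\hat\theta^\infty+\mathcal U=\theta+\mathcal U$.*

*Proof.* The law of $\theta$ given $\mathcal F_k$ is $\mathcal N(\hat\theta^k,\sigma^2P_k)$. Apply the martingale convergence theorem to its mean and to its characteristic function. Also, $u^\top M_ku=\sup_v(2v^\top u-v^\top P_kv)$ increases to $\sup_v(2v^\top u-v^\top P_\infty v)$, which is finite exactly on the range of $P_\infty$. □

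Consider now $q$ equations in an unknown $z$, which ranges over an open subset of $\mathbb R^q$:

$$G(\vartheta,z)=G_0(z)+B^\top(z)\vartheta=0.$$

We assume that $G_0$ and $B$ are smooth and that $B(z)$ has rank $q$. The Jacobian determinant $Q_z(\vartheta)=\det[\partial G(\vartheta,z)/\partial z^\top]$ is a polynomial in $\vartheta$.

**Theorem 2.2.** *For any sequential design, the following holds a.s. If $z$ satisfies $G(\theta,z)=0$ and $B^\top(z)u=0$ for all $u\in\mathcal U$, then $Q_z$ is constant on $\theta+\mathcal U$. In particular, $Q_z(\hat\theta^k)\to Q_z(\theta)$.*

The proof computes the limiting posterior in two ways. If the root is revealed in advance, every posterior carries the weight $|Q_z|$, familiar from conditioning a Gaussian process on a crossing [9]. If the data eventually determine the root, revealing it cannot alter the limit, which is normal.

*Proof.* *Step 1: localisation.* Since $B$ has rank $q$, the set $\{G=0\}$ is a $p$-dimensional manifold. Its projection $(\vartheta,z)\mapsto\vartheta$ is singular exactly where $Q_z(\vartheta)=0$. By Sard's theorem, a.s. $Q_z(\theta)\ne0$ at every root $z$ of $G(\theta,\cdot)$.

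By the implicit function theorem, the set $\{G=0,\ Q\neq0\}$ is covered by countably many open products $\mathcal O\times\mathcal V$ with the following property: each $\vartheta\in\mathcal O$ has exactly one root $\psi(\vartheta)$ in $\mathcal V$, the map $\psi$ is smooth, and $Q_{\psi(\vartheta)}(\vartheta)\ne0$. It suffices to treat one such product.

Put $Z=\psi(\theta)$ if $\theta\in\mathcal O$, and give $Z$ a fixed value outside $\mathcal V$ otherwise. For $k\le\infty$, let $\nu_k$ be the law of $\theta$ given $\mathcal F_k$ and $Z$. Martingale convergence, applied to a countable dense family of test functions, shows that a.s.

$$\int\varphi\,d\nu_k\to\int\varphi\,d\nu_\infty\quad\text{for all }\varphi\in C_c(\mathcal O).\tag{2.1}$$

We argue on the event $D=\{\theta\in\mathcal O,\ B^\top(Z)P_\infty=0\}$.

*Step 2: the laws $\nu_k$.* The level set $\psi^{-1}(Z)$ is the intersection of $\mathcal O$ with the affine space $\mathcal A=\{\vartheta:G(\vartheta,Z)=0\}$. On this set the derivative of $\psi$ is $\psi'=-(\partial G/\partial z^\top)^{-1}B^\top(Z)$, so that

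$$\det(\psi'\psi'^\top)^{1/2}=\det[B^\top(Z)B(Z)]^{1/2}\big/\,|Q_Z(\vartheta)|.$$

The numerator does not depend on $\vartheta$. For finite $k$, the coarea formula therefore gives

$$\nu_k=c_k\,1_{\mathcal O}\,|Q_Z|\,\gamma_k',\tag{2.2}$$

where $c_k$ is a normalising constant and $\gamma'_k$ is the normal law on $\mathcal A$ with density proportional to $\exp[-(\vartheta-\hat\theta^k)^\top M_k(\vartheta-\hat\theta^k)/2\sigma^2]$.

Next, let $D'\in\mathcal F_\infty$ be the event that $\psi$ is constant on $\mathcal O\cap(\hat\theta^\infty+\mathcal U)$. On $D$ we have $\hat\theta^\infty+\mathcal U=\theta+\mathcal U\subset\mathcal A$, so $D\subset D'\cap\{\theta\in\mathcal O\}$ up to a null set. On the latter event $Z$ coincides with an $\mathcal F_\infty$-measurable variable. Hence, on $D$,

$$\nu_\infty=1_{\mathcal O}\,\gamma_\infty/\gamma_\infty(\mathcal O).\tag{2.3}$$

*Step 3: a limit point of $\gamma'_k$.* Let the columns of $U_k$ be an $M_k$-orthonormal basis of $\mathcal A-\theta$. They are bounded, since $M_k\succeq\Omega^{-1}$. The mean of $\gamma'_k$ is the $M_k$-orthogonal projection of $\hat\theta^k$ on $\mathcal A$. It can thus be written $\theta+U_km_k$, with

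$$|m_k|^2\le(\theta-\hat\theta^k)^\top M_k(\theta-\hat\theta^k).$$

The right-hand side has expectation $p\sigma^2$, so its lower limit is a.s. finite by Fatou's lemma. Along a subsequence, which may depend on the sample path, $U_k\to U$ and $m_k\to m$. Then $\gamma'_k$ converges weakly to $\gamma'=\mathcal N(\theta+Um,\sigma^2UU^\top)$, whose support contains $\theta$.

*Step 4: comparison.* Take $\varphi\ge0$ in (2.1) with $\varphi(\theta)>0$. Both $\int\varphi|Q_Z|\,d\gamma'$ and $\int\varphi\,d\gamma_\infty$ are positive, so $c_k$ has a finite positive limit along the subsequence. By (2.1–2.3),

$$|Q_Z|\,\gamma'=c\,\gamma_\infty\quad\text{on }\mathcal O.$$

The supports of $\gamma'$ and $\gamma_\infty$ are affine spaces that agree near $\theta$, so both equal $\theta+\mathcal U$. On this space the ratio of their densities is the exponential of a quadratic function. Thus, for $u\in\mathcal U$ and small real $a$,

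$$Q_Z(\theta+au)=Q_Z(\theta)\exp(\kappa_1a+\kappa_2a^2)$$

for some $\kappa_1,\kappa_2$. The identity extends to all complex $a$. The left-hand side is then a polynomial without zeros, and is constant. □

For a maximum, the determinant controls the whole matrix.

**Corollary 2.3.** *For any sequential design in the model (1.1), the following holds a.s. Let $z$ be an interior point of $\mathcal X$ at which $J$ has rank $q$, with $\nabla f(\theta,z)=0$ and $P_\infty J(z)=0$. If $\nabla^2f(\vartheta,z)$ is negative definite for some $\vartheta\in\theta+\mathcal U$, then*

$$P_\infty\,\partial_i\partial_jr(z)=0\ \text{ for all }i,j,\qquad\nabla^2f(\hat\theta^k,z)\to\nabla^2f(\theta,z).\tag{2.4}$$

*In particular, for any sequence of estimators, (2.4) holds at $z=x^*(\theta)$ a.s. on the event that $\theta$ is regular and the estimators converge to $x^*(\theta)$.*

*Proof.* Apply Theorem 2.2 to $G=\nabla f$, for which $B=J$. Put $A=-\nabla^2f(\vartheta,z)$ and take $u\in\mathcal U$. Then $\det[A-a\nabla^2f(u,z)]$ does not depend on $a$, so all the eigenvalues of $A^{-1/2}\nabla^2f(u,z)A^{-1/2}$ vanish. This matrix is symmetric, hence zero. This gives (2.4), since $\hat\theta^\infty-\theta\in\mathcal U$.

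For the last assertion, the limit $Z$ of the estimators is $\mathcal F_\infty$-measurable. By Lemma 2.1, the equality $J^\top(Z)\theta=0$ has conditional probability zero unless $P_\infty J(Z)=0$. □

*Remark* 2.4. The exceptional set of parameters cannot be removed. For a parabola, alternating between the points $z-a$ and $z+a$ identifies the slope at $z$ but not the curvature. This design locates the maximum whenever $x^*(\theta)=z$. Singular locally optimum designs work in this way, and Corollary 2.3 shows that no rule can imitate them on a set of parameters of positive measure.

*Remark* 2.5. With $G=\vartheta_0+\vartheta_1z$, Theorem 2.2 shows that the phenomenon found in [11] occurs for every design that finds the root of a straight line. With $G=(\vartheta_2,\ldots,\vartheta_p)^\top-\vartheta_1z$ and $p\ge2$, we have $Q_z=(-\vartheta_1)^{p-1}$, so $\mathcal U\subset\mathbb R\theta$ implies $\mathcal U=\{0\}$. No design identifies the direction of $\theta$ without identifying its length.

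## 3. LINEAR RESPONSE OPTIMISATION WITH THE $L$-OPTIMUM PENALTY

We return to the rule (1.2). Define $\Delta(\vartheta,x)=\max_{x'}f(\vartheta,x')-f(\vartheta,x)$. By compactness,

$$|x-x^*(\vartheta)|^2\le C\Delta(\vartheta,x),\qquad\vartheta\in\Theta,\ x\in\mathcal X.\tag{3.1}$$

We write $z_k=x^*(\hat\theta^k)$ when $\hat\theta^k\in\Theta$, and

$$s_k=\operatorname{trace}H_kP_k,\qquad t_k=d_k(x_{k+1}),\qquad\hat\Delta_k=\Delta(\hat\theta^k,x_{k+1}),$$

$$\ell_k=r^\top(x_{k+1})P_kr(x_{k+1}),\qquad g_k=P_kr(x_{k+1})/\sqrt{1+\ell_k}.$$

The updating formulas are

$$P_{k+1}=P_k-g_kg_k^\top,\qquad\hat\theta^{k+1}=\hat\theta^k+\sigma e_{k+1}g_k,$$

with $e_{k+1}$ standard normal given $\mathcal F_k$. Hence $\sum|g_k|^2\le\operatorname{trace}\Omega$. Since $\ell_k$ and $H_k$ are bounded, $\sum t_k<\infty$ and $\ell_k\to0$. Finally, $\det M_{k+1}=(1+\ell_k)\det M_k$ gives $\sum_{k\le n}\ell_k=O(\log n)$.

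### 3.1. Convergence.

Let $\mathcal E$ be the event that $\hat\theta^k\in\Theta$ for all large $k$.

**Theorem 3.1.** *Assume that $\alpha_k\to\infty$. Up to a null set, $\mathcal E$ contains $\{\theta\in\operatorname{int}\Theta\}$. The following holds a.s. on $\mathcal E$.*

*(i) The sequence $z_k$ converges to a strict local maximiser $z_\infty$ of $f(\theta,\cdot)$, at which (2.4) holds. If $\theta$ is regular and $f(\theta,\cdot)$ has only one interior local maximiser, then $z_k\to x^*(\theta)$ and $H_k\to H(\theta)$.*

*(ii) If the components of $r$ are polynomials of degree at most two, then $\hat\theta^k\to\theta$.*

*(iii) If $w=1$ and $\alpha_k=o(k^2/\log^2k)$, the empirical measure of $x_1,\ldots,x_n$ converges weakly to the unit mass at $z_\infty$, and $n^{-1}\sum_{k\le n}f(\theta,x_k)\to f(\theta,z_\infty)$.*

*Proof.* Constants may depend on the sample path in this proof. The vectors $r(x)$ span $\mathbb R^p$ and $\hat\theta^k$ is bounded, so (1.2) implies

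$$c\operatorname{trace}P_kH_kP_k\le\max_xd_k(x)\le t_k+C/\alpha_k\to0.\tag{3.2}$$

If $\hat\theta^k\notin\Theta$ infinitely often, (3.2) gives $P_\infty=0$. Then $\hat\theta^k\to\theta$, so $\theta\notin\operatorname{int}\Theta$. This proves the first assertion.

On $\mathcal E$ we have $\hat\theta^\infty\in\Theta$ and $z_k\to z_\infty=x^*(\hat\theta^\infty)$, and (3.2) gives $P_\infty J(z_\infty)=0$. As $\theta-\hat\theta^\infty\in\mathcal U$,

$$\nabla f(\theta,z_\infty)=\nabla f(\hat\theta^\infty,z_\infty)=0.$$

Corollary 2.3 applies with $\vartheta=\hat\theta^\infty$. It gives $\nabla^2f(\theta,z_\infty)=-A(\hat\theta^\infty)$, and (i) follows.

In case (ii), take $u\in\mathcal U$. The polynomial $r^\top u$ has zero gradient and zero Hessian at $z_\infty$, so it is constant. Its values at the design points are square summable, so it vanishes and $u=0$.

For (iii), fix $\delta>0$ and consider a step with $\hat\Delta_k\ge\delta$. By (1.2), $\alpha_kt_k\ge\delta$. The Cauchy–Schwarz inequality and (3.2) then give

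$$s_k^2\le\operatorname{trace}H_k\,\operatorname{trace}P_kH_kP_k\le C_\delta t_k.$$

Also $t_k\le s_k\ell_k$. Hence $t_k\le C_\delta\ell_k^2$, and $\ell_k\ge c_\delta/\sqrt{\alpha_k}$. The number of such steps up to $n$ is therefore $O(\max_{k\le n}\sqrt{\alpha_k}\,\log n)=o(n)$. At all other large $k$, $|x_{k+1}-z_k|^2\le C\delta$ by (3.1). □

*Remark* 3.2. In a general model the maximiser found may be only local. Let $\mathcal X$ consist of two disjoint intervals, each carrying its own parabola. Take $\Omega$ block diagonal and $\hat\theta^0\in\operatorname{int}\Theta$, with $z_0$ in the first interval. While $\hat\theta^k$ stays near $\hat\theta^0$, the penalty vanishes on the second interval, which is not visited. If the first block of $\Omega$ is small, Doob's maximal inequality shows that this lasts forever with positive probability, whatever the second parabola is.

### 3.2. Asymptotic optimality.

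The cumulative loss, the precision criterion and their compromise are

$$R_n(\vartheta)=\sum_{k\le n}\Delta(\vartheta,x_k),\qquad\phi_n(\vartheta)=\operatorname{trace}H(\vartheta)P_n,\qquad\mathcal L_n(\vartheta)=wR_n(\vartheta)+\alpha_n\phi_n(\vartheta).$$

For $w=1$ and $\alpha_n=K\sigma^2/2$, $\mathcal L_n$ is the usual second-order approximation of the total loss when $z_n$ is applied at $K$ further steps, one of the weighting schemes of [17]. Let $\mathcal L_n^*(\vartheta)$ be the minimum of $\mathcal L_n(\vartheta)$ over all $(x_1,\ldots,x_n)\in\mathcal X^n$. This is the value available to someone who knows $\vartheta$.

Below, $\xi$ ranges over the probability measures on $\mathcal X$ for which $I(\xi)=\int rr^\top d\xi$ is nonsingular. Put $\Delta(\vartheta,\xi)=\int\Delta(\vartheta,x)\,\xi(dx)$, $\Phi(\vartheta,\xi)=\operatorname{trace}H(\vartheta)I^{-1}(\xi)$, and

$$\Lambda(\vartheta,b)=\inf_\xi\{w\Delta(\vartheta,\xi)+b^2\Phi(\vartheta,\xi)\},\qquad\Psi(\vartheta)=\inf_\xi\Delta(\vartheta,\xi)\Phi(\vartheta,\xi).$$

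These infima need not be attained. Set $\Gamma(\vartheta,b)=\Lambda(\vartheta,b)/b$ for $b>0$ and, when $w=1$, $\Gamma(\vartheta,0)=2\sqrt{\Psi(\vartheta)}$. We write $\beta_k=\sqrt{\alpha_k}$. Two lemmas are needed, of which the first is deterministic.

**Lemma 3.3.** *Let $\vartheta$ range over $\Theta$.*

*(a) The function $\Gamma$ is positive and upper semicontinuous in $(\vartheta,b)$.*

*(b) Every design satisfies $[R_n(\vartheta)+C]\,\phi_n(\vartheta)\ge\Psi(\vartheta)$. If $\beta_n\to\infty$ and $\beta_n/n\to b$, then $\liminf\mathcal L^*_n(\vartheta)/\beta_n\ge\Gamma(\vartheta,b)$.*

*(c) When $\hat\theta^k\in\Theta$, the rule (1.2) satisfies, for all $b\ge0$,*

$$w\hat\Delta_k-\alpha_kt_k+2b\beta_ks_k\le\Lambda(\hat\theta^k,b).$$

*Proof.* (a) Let $J=J[x^*(\vartheta)]$. By the rank condition, there is a $p\times q$ matrix $V$ such that $V^\top r[x^*(\vartheta)]=0$ and $V^\top J$ is the identity. For any positive definite $M$,

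$$J^\top M^{-1}J\succeq J^\top V(V^\top MV)^{-1}V^\top J=(V^\top MV)^{-1}.\tag{3.3}$$

By (3.1), $|V^\top r(x)|^2\le C\Delta(\vartheta,x)$. Taking $M=I(\xi)$ gives $\Psi(\vartheta)>0$. For $b>0$, positivity holds because $I(\xi)$ is bounded.

For $b>0$, $\Gamma$ is an infimum of continuous functions. To treat $b=0$, fix $\xi$ and $a>0$, and mix $\xi$, with weight $ab'\le1$, with the unit mass at $x^*(\vartheta')$. This gives

$$\Gamma(\vartheta',b')\le a\Delta(\vartheta',\xi)+\Phi(\vartheta',\xi)/a,$$

which is also true for $b'=0$. Let $(\vartheta',b')\to(\vartheta,0)$, then minimise over $a$ and $\xi$.

(b) Choose $n_1$ and $\xi_1$ with $\Omega^{-1}\preceq n_1I(\xi_1)$. Let $\xi$ be the mixture of the empirical design measure and $\xi_1$, with weights proportional to $n$ and $n_1$. Then

$$\phi_n\ge\Phi(\vartheta,\xi)/(n+n_1),\qquad R_n+C\ge(n+n_1)\Delta(\vartheta,\xi).$$

This gives the first claim, and also $\mathcal L_n^*\ge\beta_n\Gamma[\vartheta,\beta_n/(n+n_1)]-C$. Now $\Gamma$ is continuous in $b>0$, because $\Lambda$ is nondecreasing and $\Lambda/b^2$ is nonincreasing. For $w=1$ we also have $\Gamma(\vartheta,b')\ge\Gamma(\vartheta,0)$ for all $b'$. The second claim follows.

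(c) For any $\xi$, the Cauchy–Schwarz inequality gives $s_k^2\le\Phi(\hat\theta^k,\xi)\int d_k\,d\xi$. Hence

$$2b\beta_ks_k\le\alpha_k\int d_k\,d\xi+b^2\Phi(\hat\theta^k,\xi).$$

By (1.2), $\alpha_k\int d_k\,d\xi\le\alpha_kt_k-w\hat\Delta_k+w\Delta(\hat\theta^k,\xi)$. Add the two inequalities and minimise over $\xi$. □

Near a singular design, a small change in $H_k$ can produce a large relative change in $s_k$. The next lemma shows that this effect is governed by the uncertainty on the Hessian,

$$\tau_k^2=\sum_{i,j}\partial_i\partial_jr^\top(z_k)\,P_k\,\partial_i\partial_jr(z_k).$$

By (2.4), $\tau_k\to0$ on $\mathcal E$. Fix $\rho>0$ such that all values within distance $\rho$ of $\Theta$ are regular.

**Lemma 3.4.** *There is a deterministic $C$ such that, when $\hat\theta^k\in\Theta$,*

$$E\big\{\operatorname{trace}[H(\hat\theta^{k+1})P_{k+1}]\,1_{|\hat\theta^{k+1}-\hat\theta^k|\le\rho}\,\big|\,\mathcal F_k\big\}\le s_k-\frac{t_k}{1+\ell_k}+C\big(\tau_k^2t_k+|g_k|\sqrt{s_kt_k}+|g_k|^2s_k\big).$$

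*Proof.* Drop the index $k$ from $g_k,s_k,\tau_k$, and put $t=g^\top H_kg=t_k/(1+\ell_k)$. Then $t\le s$ and $t\le C|g|^2$. For $|ag|\le\rho$, define

$$z(a)=x^*(\hat\theta^k+ag),\qquad A_a=A(\hat\theta^k+ag),\qquad v(a)=J^\top[z(a)]g.$$

Differentiating the stationarity equation gives $z'=A_a^{-1}v$, and therefore $|v'|\le C|g||v|$. Since $|v(0)|\le C\sqrt t$, Gronwall's inequality yields

$$|z'|\le C\sqrt t,\qquad|z''|\le C|g|\sqrt t.$$

For $T(a)=P_{k+1}^{1/2}J[z(a)]$ we obtain

$$|T''|\le C|g|\sqrt t,\qquad|T'|\le C(\tau+|ag|)\sqrt t,\qquad|T|\le C(1+|a|)\sqrt s.$$

The first two derivatives of $A_a^{-1}$ are $O(|g|)$ and $O(|g|^2)$. Thus $h(a)=\operatorname{trace}A_a^{-1}T^\top T$ satisfies

$$|h''|\le C(|T'|^2+|T||T''|+|g|^2|T|^2)\le C(1+a^2)(\tau^2t+|g|\sqrt{st}+|g|^2s).$$

The trace in the statement is $h(\sigma e_{k+1})$, and $h(0)=s-t\ge0$. Apply Taylor's formula. The linear term has zero expectation, because the truncation is symmetric in $e_{k+1}$. □

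When $w=0$ the rule does not depend on the weights, and we take $\beta_k=k+1$.

**Theorem 3.5.** *Assume that $b_k=\beta_k-\beta_{k-1}$ is nonnegative and tends to a finite limit $b\ge0$, and that $\alpha_k/k\to\infty$. Then, in probability on $\mathcal E$,*

$$\frac{\mathcal L_n(\hat\theta^\infty)}{\beta_n}\to\Gamma(\hat\theta^\infty,b),\qquad\frac{\mathcal L_n(\hat\theta^\infty)}{\mathcal L_n^*(\hat\theta^\infty)}\to1.\tag{3.4}$$

*On $\{\theta\in\operatorname{int}\Theta\}$, one may replace $\hat\theta^\infty$ by the true value $\theta$ in either of the following cases: the components of $r$ are polynomials of degree at most two; or $w=0$ and $f(\theta,\cdot)$ has only one interior local maximiser.*

*Proof.* The last assertion follows from Theorem 3.1. In view of Lemma 3.3(b), it remains to bound $\mathcal L_n$ from above. Write $\Gamma_\infty=\Gamma(\hat\theta^\infty,b)$.

*Step 1: localisation.* Fix $\delta\in(0,1)$, a small $\delta'>0$ and a large integer $m$. For $n\ge m$, let $D_n\in\mathcal F_n$ be the event that, for all $m\le k\le n$,

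$$\hat\theta^k\in\Theta,\qquad|\hat\theta^k-\hat\theta^{k-1}|\le\rho,\qquad\tau_k+\ell_k\le\delta',\qquad\sum_{j=m}^k|g_j|^2\le\delta'.$$

The event $D_\infty=\bigcap_nD_n$ increases to $\mathcal E$, up to a null set, as $m\to\infty$. In Lemma 3.4 use $C|g_k|\sqrt{s_kt_k}\le\delta t_k/4+C^2|g_k|^2s_k/\delta$. For $\delta'$ small enough we get, on $D_k$,

$$E\{s_{k+1}1_{D_{k+1}}|\mathcal F_k\}\le(1+C_\delta|g_k|^2)s_k-t_k/(1+\delta).\tag{3.5}$$

We also require $C_\delta\delta'\le\delta$.

*Step 2: the estimated criterion.* Define

$$Y_n=w\sum_{k=m}^{n-1}\hat\Delta_k+(1+\delta)\alpha_{n-1}s_n.$$

We have $\alpha_k-\alpha_{k-1}\le2b_k\beta_k$, and $\alpha_k\le2\alpha_{k-1}$ for $k\ge m$. By (3.5) and Lemma 3.3(c), on $D_k$,

$$\begin{aligned}E\{Y_{k+1}1_{D_{k+1}}|\mathcal F_k\}&\le(1+2C_\delta|g_k|^2)Y_k+w\hat\Delta_k-\alpha_kt_k+2(1+\delta)b_k\beta_ks_k\\&\le(1+2C_\delta|g_k|^2)Y_k+(1+\delta)^2b_k\Gamma(\hat\theta^k,b_k).\end{aligned}$$

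Multiply by $\exp(-2C_\delta\sum_{j=m}^k|g_j|^2)$, which is $\mathcal F_k$-measurable and lies in $[e^{-2\delta},1]$ on $D_k$. Taking expectations and summing gives

$$E\{Y_n1_{D_n}\}\le O(1)+e^{4\delta}\sum_{k=m}^{n-1}b_kE\{\Gamma(\hat\theta^k,b_k)1_{D_k}\}.$$

By Lemma 3.3(a), $\Gamma$ is upper semicontinuous, hence bounded on compact sets. Fatou's lemma yields

$$\limsup_nE\{Y_n1_{D_n}\}/\beta_n\le e^{4\delta}E\{\Gamma_\infty1_{D_\infty}\}.\tag{3.6}$$

In particular, $E\{s_n1_{D_n}\}=O(1/\beta_n)$.

*Step 3: from $Y_n$ to $\mathcal L_n$.* On $D_k$, the vector $\nabla f(\theta,z_k)=J^\top(z_k)(\theta-\hat\theta^k)$ has conditional second moment at most $Cs_k$. By Theorem 3.1(i), $|z_k-z_\infty|\le C|\nabla f(\theta,z_k)|$ for large $k$. Moreover $\sum_{k\le n}1/\beta_k=o(\sqrt n)=o(\beta_n)$. Therefore, on $D_\infty$,

$$|z_n-z_\infty|^2=O_P(1/\beta_n),\qquad\sum_{k=m}^n|z_k-z_\infty|^2=o_P(\beta_n).\tag{3.7}$$

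Since $\tau_n\to0$,

$$|P_n^{1/2}[J(z_n)-J(z_\infty)]|\le C(\tau_n+|z_n-z_\infty|)|z_n-z_\infty|=o_P(\beta_n^{-1/2}).\tag{3.8}$$

As $A(\hat\theta^n)\to A(\hat\theta^\infty)$, this gives $\phi_n(\hat\theta^\infty)=s_n+o_P(1/\beta_n)$.

For the cumulative loss, write

$$\Delta(\hat\theta^\infty,x)-\Delta(\hat\theta^k,x)=\Delta(\hat\theta^\infty,z_k)+[r(z_k)-r(x)]^\top(\hat\theta^\infty-\hat\theta^k).$$

Expand $r$ at $z_k$, and note that $J^\top(z_k)(\hat\theta^\infty-\hat\theta^k)=\nabla f(\hat\theta^\infty,z_k)=O(|z_k-z_\infty|)$. With (3.1), this gives

$$|\Delta(\hat\theta^\infty,x_{k+1})-\hat\Delta_k|\le C\big(|z_k-z_\infty|^2+|z_k-z_\infty|\hat\Delta_k^{1/2}+|\hat\theta^\infty-\hat\theta^k|\hat\Delta_k\big).$$

When $w=1$, the sum of these errors up to $n$ is $o_P(\beta_n)$, by (3.6), (3.7) and the Cauchy–Schwarz inequality. For both values of $w$ we conclude that $\mathcal L_n(\hat\theta^\infty)\le Y_n+o_P(\beta_n)$ on $D_\infty$.

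*Step 4: conclusion.* By Step 3 and Lemma 3.3(b), the negative part of $Y_n/\beta_n-\Gamma_\infty$ tends to zero in probability on $D_\infty$. It is bounded, so it also tends to zero in mean. By (3.6), the upper limit of the mean of the positive part on $D_\infty$ is at most $C\delta$, with $C$ independent of $m$ and $\delta$. Hence, for every $a>0$,

$$\limsup_n\operatorname{Prob}\big[D_\infty\cap\{\mathcal L_n(\hat\theta^\infty)/\beta_n>\Gamma_\infty+a\}\big]\le C\delta/a.$$

Let $m\to\infty$ and then $\delta\to0$. □

*Remark* 3.6. When $b=0$, for instance when $\alpha_k=k^a$ with $1<a<2$, (3.4) and Lemma 3.3(b) give

$$R_n\sim\sqrt{\Psi\alpha_n},\qquad\phi_n\sim\sqrt{\Psi/\alpha_n}$$

in probability, all quantities being evaluated at $\hat\theta^\infty$. Without knowing the horizon, the rule thus follows the curve $R_n\phi_n=\Psi$, which no design can asymptotically improve. The weights only select the position on this curve.

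*Remark* 3.7. In an arbitrary linear model, the trap of Remark 3.2 is removed by adding $1/(k+1)$ times the identity to $H_k$. Under the conditions of Theorem 3.5, (3.2) gives $\operatorname{trace}P_k^2\le C(k+1)(t_k+1/\alpha_k)$. Since $\sum t_k<\infty$, the lower limit of the right-hand side is zero, so $\hat\theta^k\to\theta$. The term added to $s_k$ decreases by at least $|g_k|^2/(k+1)$ at step $k$, as (3.5) requires, and Lemma 3.3(a) is unaffected by a vanishing perturbation of $H$. The proof above then gives (3.4) at the true $\theta$.

### 3.3. Example: quadratic response surfaces.

Let $r$ consist of all monomials of degree at most two in $q$ variables. Write $x^*=x^*(\theta)$, $A=A(\theta)$, $J=J(x^*)$ and $S_n=J^\top(z_n)P_nJ(z_n)$.

**Corollary 3.8.** *Assume the conditions of Theorem 3.5, and condition on $\theta\in\Theta'$, where $\Theta'\subset\operatorname{int}\Theta$ is any set of positive measure. Then*

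$$S_n^{-1/2}A(\hat\theta^n)(z_n-x^*)\xrightarrow{d}\mathcal N(0,\sigma^2I_q).\tag{3.9}$$

*If $w=1$ and $b=0$, then*

$$R_n(\theta)/\sqrt{\alpha_n}\xrightarrow{P}q/\sqrt2,\qquad(2\alpha_n)^{1/4}A^{1/2}(z_n-x^*)\xrightarrow{d}\mathcal N(0,\sigma^2I_q).$$

*Proof.* We have $A(x^*-z_n)=J^\top(z_n)(\theta-\hat\theta^n)$. So, given $\mathcal F_n$, the vector $S_n^{-1/2}A(z_n-x^*)$ is exactly $\mathcal N(0,\sigma^2I_q)$ when $\hat\theta^n\in\Theta$. The conditioning event equals $\mathcal E\cap\{\hat\theta^\infty\in\Theta'\}$ a.s. It can be approximated by events of $\mathcal F_m$ with $m$ fixed, so it does not alter the limit law.

Since $A(\hat\theta^n)\to A$, (3.9) follows once $\beta_nS_n$ and its inverse are bounded in probability. By (3.6) and (3.8), $S_n=J^\top P_nJ+o_P(1/\beta_n)=O_P(1/\beta_n)$. For $b>0$, the inverse is controlled by $P_n\succeq(c/n)I_p$.

For $b=0$, use (3.3) with $V^\top r(x)=x-x^*$. Putting $W=V^\top I(\xi)V$, we get

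$$\Delta(\theta,\xi)\Phi(\theta,\xi)\ge\tfrac12\operatorname{trace}(AW)\operatorname{trace}[(AW)^{-1}]\ge q^2/2.$$

Equality holds when $\xi$ is uniform on a small ellipsoid $(x-x^*)^\top A(x-x^*)\le a$, since odd and even monomials in $x-x^*$ are then orthogonal. Hence $\Psi=q^2/2$ and $\mathcal L_n/\beta_n\to q\sqrt2$.

With $W_n=V^\top M_nV$ we have $R_n=\frac12\operatorname{trace}AW_n+O(1)$, so

$$\mathcal L_n=\operatorname{trace}\big[\tfrac12AW_n+\alpha_n(AW_n)^{-1}\big]+\alpha_n\operatorname{trace}\big[A^{-1}(J^\top P_nJ-W_n^{-1})\big]+O(1).$$

The matrix $J^\top P_nJ-W_n^{-1}$ is nonnegative definite by (3.3). Each eigenvalue $\mu$ of $AW_n$ contributes $\mu/2+\alpha_n/\mu\ge\sqrt{2\alpha_n}$ to the first trace, with equality only at $\mu=\sqrt{2\alpha_n}$. Therefore $AW_n/\sqrt{2\alpha_n}\to I_q$ and $\sqrt{2\alpha_n}\,S_n\to A$ in probability. All the assertions follow. □

By (3.9), the usual confidence ellipsoid for $x^*$ has the correct asymptotic coverage, on average over any set of parameters of positive measure.

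For instance, take $f=\theta_0+\theta_1x+\theta_2x^2/2$ on $[-1,1]$, as in Example 1 of [17], with $0\le x^*<1/2$. The locally optimum design for $x^*$ puts equal weights at $2x^*-1$ and $1$, see [3, 4], and does not identify $\theta_2$. The rule with $w=0$ attains the asymptotic variance $\sigma^2/[n\theta_2^2(1-x^*)^2]$ of this singular design, and yet it estimates all three parameters consistently.

## 4. EXTENSION TO BERNOULLI TRIALS

Suppose now that $y_k\in\{0,1\}$ has success probability $F[r^\top(x_k)\theta]$, where $F$ is the standard normal or logistic distribution function. A quadratic $r$ describes a dose-response curve that rises and then falls. The best dose is still $x^*(\theta)$.

Let $\hat\theta^k$ be the posterior mean for the prior $\mathcal N(\hat\theta^0,\Omega)$ restricted to a ball that contains $\Theta$. Let $v_k(x)$ be the value of $F'^2/[F(1-F)]$ at $r^\top(x)\hat\theta^k$, and update $M_k$ by adding $v_k(x_{k+1})r(x_{k+1})r^\top(x_{k+1})$. The rule becomes

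$$x_{k+1}\in\arg\max_{x\in\mathcal X}\big\{wF[r^\top(x)\hat\theta^k]+\alpha_kv_k(x)\,r^\top(x)P_kH_kP_kr(x)\big\}.\tag{4.1}$$

**Theorem 4.1.** *With probit or logit responses, Theorem 2.2 holds for every sequential design on $\mathcal X$, and Theorem 3.1 holds for the rule (4.1).*

*Proof.* The weights $v_k$ lie between two positive constants, so the range of $P_\infty$ is still $\mathcal U$. The bounded martingale $\hat\theta^k$ converges.

We first show that $\theta-\hat\theta^\infty\in\mathcal U$. By the Brascamp–Lieb inequality [2], a density on a convex set whose negative logarithm has Hessian at least $M\succ0$ has covariance at most $M^{-1}$. The second derivatives of $-\log F$ and $-\log(1-F)$ are bounded away from zero on compact sets, so the posterior covariance is at most $CP_k$. In the limit it is at most $CP_\infty$, which proves the claim.

To transfer Theorem 2.2, represent $y_k$ as the indicator of $y_k^*>0$, where

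$$y_k^*=r^\top(x_k)\theta/\varsigma_k+\epsilon_k$$

and the $\epsilon_k$ are standard normal. For the probit link, $\varsigma_k=1$. For the logit link, the $\varsigma_k/2$ are i.i.d. with the Kolmogorov distribution [1], so that $E\{\varsigma_k^{-2}\}<\infty$. Include the $\varsigma_k$ in the randomisation. A design based on the $y_k$ is then a particular design for the normal observations $y^*_k$. Hence, for almost every $\theta$, the first conclusion of Theorem 2.2 holds with $\mathcal U$ replaced by

$$\mathcal U^*=\Big\{u:\ \sum_k[r^\top(x_k)u]^2/\varsigma_k^2<\infty\Big\}.$$

It remains to check that $\mathcal U^*=\mathcal U$ in the logit case. Condition on $\theta$ and on all the $(x_k,y_k)$, which fixes $\mathcal U$. The $\varsigma_k$ remain independent. Their densities with respect to their original law are uniformly bounded, because the success probabilities stay away from 0 and 1. By Kolmogorov's zero-one law, $\mathcal U^*$ is a.s. a fixed subspace, so it suffices to examine one fixed vector $u$ at a time.

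If $u\in\mathcal U$, the series defining $\mathcal U^*$ has finite conditional mean. If $u\notin\mathcal U$, choose $a$ such that each event $\{\varsigma_k\le a\}$ has conditional probability at least $1/2$. Then $\sum_k[r^\top(x_k)u]^21_{\varsigma_k\le a}$ has independent bounded terms and infinite mean, so it diverges a.s. Thus $\mathcal U^*=\mathcal U$.

The proofs of the first assertion of Corollary 2.3 and of Theorem 3.1 use no other probabilistic fact. Their inequalities are changed only by constant factors, since $v_k$ and $F'$ are bounded above and below. □

## 5. CONCLUSIONS AND FURTHER DEVELOPMENTS

For almost every parameter value, a sequential experiment that locates a maximum also identifies the curvature there. This property does not depend on the design rule, and it supplies the information that a penalty aimed only at the location appears to neglect. For quadratic response surfaces, it implies that the adaptive $L$-optimum rule of [17] is consistent as soon as $\alpha_k\to\infty$. Under the conditions of Theorem 3.5, the rule also attains the best possible compromise between cumulative loss and precision, even when the optimum design is singular.

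Several questions are not settled here. Theorem 3.5 gives convergence in probability of a design criterion. Convergence of the expected total loss would require a quantitative form of Theorem 2.2, for which [11] suggests a logarithmic rate. We have not determined the exact behaviour of the rule when $\alpha_k=O(k)$, nor proved its optimality for binary responses. Finally, the proof of Theorem 2.2 relies on the parameters that share a given root forming an affine space, and its extension to regression functions nonlinear in $\theta$ remains open.
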